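# A SHORT PROOF OF THE ALLOCATION SEPARATION FOR FDR-CONTROLLED LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard tests $m$ directed pairwise claims, of which $s$ are true. The main theorem of Anonymous (2026) states that uniform sampling needs $\Theta(m/k)$ times the budget of round-robin sampling over $k$ pairs that include the truths, and that greedy sampling discovers at most one claim. For arbitrary rules controlling the false discovery rate (FDR), its proof compares a concentration bound with a sequential change-of-measure bound, and the two match up to logarithms. We give a shorter proof. The separation needs neither bound: simulating the inactive pairs shows that the optimal budgets have ratio exactly $m/k$. The greedy ceiling follows from a deterministic invariant and has no error term. The rates for the individual budgets follow from the Markov and Cauchy–Schwarz inequalities. They include the factor $\log(m/(\alpha\delta))$ in the e-BH lower bound, which the original states but establishes only with a smaller logarithm.

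## 1 INTRODUCTION

An evaluator who ranks models must decide where to spend a limited number of comparisons. Anonymous (2026), called *the source* below, studies this decision under FDR control. Its main theorem is its Proposition 5, whose extension to arbitrary rules is spelled out in its Lemma 1 and Proposition G.1. The proof estimates the uniform and top-$k$ budgets separately and divides the estimates.

The two designs can instead be compared directly:

> *Uniform sampling pays for null data that the evaluator could have generated for free.*

This paper contributes three simplifications.

1. We prove the separation for arbitrary FDR-controlling rules by simulation. The result is an identity, with no logarithmic loss and no sparsity condition.
2. We prove the greedy ceiling by counting the e-values that are at least $1/\alpha$. No probability estimate is involved.
3. We derive the upper bounds from one negative moment and the lower bounds from one fixed-sample inequality.

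Appendices A–D contain the whole proof. No lemma of the source and no bandit lower bound is assumed.

## 2 LEADERBOARD MODEL AND BUDGETS

There are $m$ directed pairs. A set $S$ of $s\ge1$ pairs are true alternatives, and the rest are null. In each round the evaluator selects a pair, using the past and an independent random seed, and observes its score. Let $N_h(t)$ count the draws of $h$ by round $t$. A *procedure* stops at an almost surely finite time $\tau$ and reports a set $R$. Its FDR is $\mathbb E[|R\setminus S|/\max(|R|,1)]$. Fix $\alpha,\beta,\delta\in(0,1)$.

**The e-BH rule.** The e-value $E_h$ is a product of positive factors $f(X)$, one for each score $X$ drawn from $h$. Each factor has conditional mean at most one when $h$ is null. The e-BH rule (Wang & Ramdas, 2022) reports the largest set $R$ whose members all satisfy $E_h\ge m/(\alpha|R|)$. Sets with this property are closed under union, so

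$$h\in R\ \Longrightarrow\ E_h\ge\frac{m}{\alpha|R|}\ge\frac1\alpha, \tag{1}$$

$$\min_{h\in S}E_h\ge\frac{m}{\alpha s}\ \Longrightarrow\ S\subseteq R. \tag{2}$$

By (1), the false discovery proportion is at most $(\alpha/m)\sum_{h\notin S}E_h$. Hence e-BH has FDR at most $\alpha$.

**Allocation.** Greedy allocation always draws a pair with the largest e-value. Top-$k$ round-robin uses an active set $\mathcal A\supseteq S$ of size $k$, as in the proof of the source's Proposition F.2. A *sweep* draws each active pair once. Uniform allocation is the case $k=m$. Let $T_s(k)$ be the least number of draws, taken in whole sweeps, at which e-BH satisfies $\Pr(S\subseteq R)\ge1-\delta$.

**The Gaussian model.** As in the source's Appendix G, each pair has an independent row of i.i.d. scores, which a procedure reads in order. Under $P_U$, the rows in $U$ have density $p=\mathcal N(\gamma,\sigma^2)$, with $\gamma>0$, and the other rows have density $q=\mathcal N(0,\sigma^2)$. Put $D=\gamma^2/\sigma^2$. Completing the square gives

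$$\int\frac{p^2}{q}=\int\frac{q^2}{p}=e^{D},\qquad \int\sqrt{pq}=e^{-D/8}. \tag{3}$$

A procedure is *valid* if its FDR is at most $\alpha$ under every $P_U$ with $|U|\le s$. Given a target $h\in S$, it is *powerful* if $P_S(h\in R)\ge1-\beta$. Let $T^\star(k)$ be the least $T$ for which some valid, powerful procedure takes at most $T$ draws in total and at most $T/k$ from each pair. This is the sampling constraint of the source's Proposition G.1.

We write the budgets without burn-in. A burn-in of $b$ draws per pair counts as $b$ sweeps already made.

## 3 ALLOCATION DETERMINES THE DISCOVERY BUDGET

**Theorem 1 (Allocation-dependent sample complexity).** *Let $s\le k\le m$.*

**(a) Greedy ceiling.** *Suppose at most one e-value is at least $1/\alpha$ when greedy allocation begins. Then e-BH reports at most one pair, at every time and on every sample path.*

**(b) Separation for arbitrary rules.** *In the Gaussian model,*

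$$T^\star(m)=\frac mk\,T^\star(k).$$

*The budget $T^\star(k)$ is attained by round-robin on any $\mathcal A\supseteq S$ of size $k$.*

**(c) Sufficient budget.** *If the log factors of each true alternative lie in an interval of length $w>0$ and have conditional mean at least $g>0$, then*

$$T_s(k)\le k\left\lceil\frac2g\log\frac{m}{\alpha s}+\frac{w^2}{2g^2}\log\frac s\delta\right\rceil .$$

*In the Gaussian model with $f=p/q$,*

$$T_s(k)\le k\left\lceil\frac8D\log\frac{m}{\alpha\delta}\right\rceil .$$

**(d) Necessary budget for arbitrary rules.** *In the Gaussian model, suppose $\Delta:=1-\beta-\alpha s>0$. Then*

$$T^\star(k)\ge k\,\frac{\Delta^2}{2D}\log\frac1{\alpha s\beta}.$$

*Moreover, every valid, powerful procedure, whatever its allocation, satisfies*

$$\mathbb E_S N_h(\tau)\ge\frac{\Delta^3}{16D}\log\frac1{\alpha s}.$$

**(e) Necessary budget for e-BH.** *In the Gaussian model, suppose $\varepsilon:=(1-\alpha-\delta)/2>0$ and $\alpha s\le\varepsilon^2m/2$. Then, for every choice of factor $f$,*

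$$T_s(k)\ge k\,\frac{\varepsilon^2}{8D}\log\frac{\varepsilon^2m}{\alpha\delta}.$$

### 3.1 Recovering the Source's Statement

Suppose $s=o(m)$ and $\alpha+\delta$ is bounded away from one from below. In the Gaussian model with $f=p/q$, parts (c) and (e) give

$$T_s(k)=\Theta\!\left(k\left\lceil\frac{\sigma^2}{\gamma^2}\log\frac m{\alpha\delta}\right\rceil\right)\quad\text{uniformly in }s\le k\le m.$$

Thus $T_s(m)/T_s(k)=\Theta(m/k)$. These are the uniform lower bound, the top-$k$ upper bound and the ratio in Proposition 5. The same conclusions hold for win/loss scores with the source's betting factor (Appendix D).

The first bound in (c) uses exactly the drift assumptions of the source's Appendix F. Apart from rounding, it is no larger than the bound in Proposition F.2. Its sweep count does not depend on $k$, which gives Proposition F.3.

Parts (b) and (d) give Lemma 1 and Proposition G.1 throughout their range $\alpha s<1-\beta$. As in the source, the constants degenerate at the boundary of that range.

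The source's burn-in condition $(1+\lambda_{\max})^b<1/\alpha$ puts every e-value below $1/\alpha$. Part (a) therefore gives the greedy clause of Proposition 5. It also gives Proposition 3 with both correction terms removed.

**Remark (Two meanings of drift).** The source uses $\gamma$ both for log-e drift and for the Gaussian mean. We write $g$ and $\gamma$. A lower bound cannot follow from drift alone, since constant log factors $g$ give $T_s(m)\le m\lceil g^{-1}\log(m/(\alpha s))\rceil$. We therefore prove lower bounds in the model that the source uses for that purpose.

### 3.2 What Becomes Simpler

| Claim | Argument in the source | Argument here |
|---|---|---|
| Separation for arbitrary rules | Match upper and lower bounds, up to logarithms | Simulate the inactive rows |
| Greedy ceiling | Show that the leader keeps its lead, by a maximal inequality | Count e-values at least $1/\alpha$ |
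| Sufficient budget | Hoeffding–Azuma, then solve a quadratic | Markov's inequality for a negative moment |
| Necessary budget | Change of measure at a stopping time | Cauchy–Schwarz at a fixed sample size |

## 4 RELATED WORK

The theorem is due to Anonymous (2026). So is the observation that FDR control bounds the rejection probability of a single null by $\alpha s$ (its Lemma G.1), which we reprove in (5). Its lower bound rests on Kaufmann et al. (2016). Jamieson & Jain (2018) study FDR control with bandit sampling and prove a uniform-sampling lower bound of order $m\gamma^{-2}\log(m/s)$ when power is required for every support of size $s$. Xu et al. (2021) combine bandit sampling with e-BH, and Lin et al. (2026) analyze a sampler that learns its allocation from e-values.

Our tools are classical. Comparing experiments by simulation goes back to Blackwell (1953), and Simchowitz et al. (2017) use simulation and reductions between arm sets for bandit lower bounds. Appendix C is the method of Chernoff (1952), with the moment bound of Hoeffding (1963). The Cauchy–Schwarz step in Lemma D.1 is that of Hammersley (1950) and Chapman & Robbins (1951). Truncating a sample count by Markov's inequality is familiar from Mannor & Tsitsiklis (2004). We know of no earlier statement of the pathwise bound (a) or the identity (b).

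## LIMITATIONS

Like the source's proof, our top-$k$ upper bounds require the active set to cover the truths. They do not charge for finding such a set, and locating unknown alternatives has its own cost (Castro, 2014; Jamieson & Jain, 2018). The Gaussian model treats directed pairs as independent rows, also as in the source.

The constants are not optimized. Part (d) has the order claimed in the main theorem, but not the explicit constant of the source's auxiliary Lemma G.2. Appendix E recovers that constant by Wald's classical argument, for which we claim no simplification.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A GREEDY ALLOCATION DISCOVERS AT MOST ONE PAIR

*Proof of Theorem 1(a).* Call a pair *high* if $E_h\ge1/\alpha$. A draw changes only the e-value of the pair drawn. If no pair is high, a draw creates at most one high pair. If exactly one pair is high, greedy draws that pair, so no other becomes high. Hence there is never more than one high pair. By (1), e-BH reports only high pairs. $\square$

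The product form of $E_h$ was not used, so the result also covers mixture e-processes.

## B EXACT SEPARATION BY SIMULATION

*Proof of Theorem 1(b).* Let $n^\star$ be the least integer for which some valid, powerful procedure $\Pi$ takes at most $n^\star$ draws from each pair. It is finite by part (c) with $\delta=\beta$, and it does not depend on $k$. By definition, $T^\star(k)\ge kn^\star$.

Conversely, make $n^\star$ sweeps of $\mathcal A$. Fill every row outside $\mathcal A$ with independent synthetic draws from $q$. Run $\Pi$ on this table and report its output $R$.

If the true alternatives form a set $U$ with $|U|\le s$, then $\Pi$ sees data with law $P_{U\cap\mathcal A}$. Therefore

$$\mathbb E\,\frac{|R\setminus U|}{\max(|R|,1)}\le\mathbb E\,\frac{|R\setminus(U\cap\mathcal A)|}{\max(|R|,1)}\le\alpha,$$

so the new procedure is valid. Since $S\cap\mathcal A=S$, its output under $P_S$ has the same law as that of $\Pi$, so it is powerful. It takes $kn^\star$ real draws. Thus $T^\star(k)=kn^\star$ for all $s\le k\le m$. $\square$

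**Remark (Scope).** The output law under $P_S$ is preserved, so the identity also holds when the goal is to discover all of $S$, or at least $r$ of its members. Gaussianity was needed only for the finiteness of $n^\star$. Any known null law can be simulated in the same way.

## C SUFFICIENT BUDGET FROM A NEGATIVE MOMENT

*Proof of Theorem 1(c).* Suppose that, for some $\eta,\kappa>0$, every draw of a true alternative satisfies $\mathbb E[f(X)^{-\eta}\mid\text{past}]\le e^{-\kappa}$. Conditioning on one round at a time gives $\mathbb E[E_h(T)^{-\eta}e^{\kappa N_h(T)}]\le1$ for $h\in S$. By (2), Markov's inequality and a union bound,

$$\Pr\Big(S\not\subseteq R_T,\ \min_{h\in S}N_h(T)\ge n\Big)\le s\Big(\frac m{\alpha s}\Big)^{\eta}e^{-\kappa n}. \tag{4}$$

So $n$ sweeps suffice when $\kappa n\ge\eta\log(m/(\alpha s))+\log(s/\delta)$.

In the Gaussian model, (3) allows $\eta=1/2$ and $\kappa=D/8$. It is then enough that $\kappa n\ge\log(m/(\alpha\delta))$.

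For bounded log factors, let $\psi(\eta)=\log\mathbb E[f(X)^{-\eta}\mid\text{past}]$. Then $\psi(0)=0$ and $\psi'(0)\le-g$. Also $\psi''\le w^2/4$, because $\psi''$ is the variance of a law on an interval of length $w$. Hence $\psi(\eta)\le-\eta g+\eta^2w^2/8$. Take $\eta=4g/w^2$ and $\kappa=2g^2/w^2$. $\square$

**Remark (Scope).** Inequality (4) holds under any adaptive allocation. It therefore covers refreshed active sets on the event that each truth receives $n$ draws.

## D NECESSARY BUDGETS FROM ONE INEQUALITY

For $h\in S$, write $P=P_S$ and $Q=P_{S\setminus\{h\}}$. Let $\mathcal G_n$ be generated by the seed, all rows other than $h$, and the first $n$ entries of row $h$. On $\mathcal G_n$, the density of $P$ with respect to $Q$ is $L_n=\prod_{j\le n}(p/q)(X_{h,j})$.

**Lemma D.1 (Two errors).** *Let $B\in\mathcal G_n$ satisfy $Q(B)\le u$ and $P(B^c)\le v$, where $u,v>0$ and $d:=1-u-v>0$. Then*

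$$n\ge\frac{d^2}{2D}\log\frac1{uv}.$$

*Proof.* By (3), $L_n$ has mean $1$ and variance $e^{nD}-1$ under $Q$. Cauchy–Schwarz gives

$$d\le P(B)-Q(B)=\mathbb E_Q[(L_n-1)\mathbf 1_B]\le\sqrt{(e^{nD}-1)\,u}.$$

By Bernoulli's inequality, $e^{nD}\ge1+d^2/u\ge(1+1/u)^{d^2}\ge u^{-d^2}$. Exchanging $P$ with $Q$ and $B$ with $B^c$ gives $e^{nD}\ge v^{-d^2}$. Multiply the two bounds. $\square$

*Proof of Theorem 1(d).* Under $Q$ the pair $h$ is null and there are only $s-1$ alternatives. Reporting $h$ therefore makes the false discovery proportion at least $1/s$, so validity gives

$$Q(h\in R)\le\alpha s. \tag{5}$$

Write $N=N_h(\tau)$ and $B=\{h\in R,\ N\le n\}$. This event lies in $\mathcal G_n$: to decide it, run the procedure until it stops or requests entry $n+1$ of row $h$. We have $Q(B)\le\alpha s$ and $P(B^c)\le\beta+P(N>n)$.

If $N\le T/k$, apply Lemma D.1 with $n=\lfloor T/k\rfloor$, $u=\alpha s$ and $v=\beta$. This gives the first bound.

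For the second, assume $\mathbb E_PN<\infty$ and take $n=\lfloor2\mathbb E_PN/\Delta\rfloor$. Markov's inequality gives $P(N>n)\le\Delta/2$. The lemma with $u=\alpha s$ and $v=\beta+\Delta/2$ yields

$$\frac{2\mathbb E_PN}{\Delta}\ge n\ge\frac{\Delta^2}{8D}\log\frac1{\alpha s}.\qquad\square$$

*Proof of Theorem 1(e).* Suppose $P(S\subseteq R)\ge1-\delta$ after $n$ sweeps. The e-values are independent, since each is a function of its own row. Put $u=\alpha s/(\varepsilon m)\le\varepsilon/2$ and

$$G=\Big\{\sum_{h\notin S}E_h\le\frac{(1-\varepsilon)m}{\alpha}\Big\},\qquad F=\Big\{\min_{h\in S}E_h\ge\frac1u\Big\}.$$

Markov's inequality gives $P(G^c)\le\alpha/(1-\varepsilon)\le\alpha+\varepsilon$, so $P(G)\ge\delta+\varepsilon$.

On $G\cap\{S\subseteq R\}$, summing (1) over $R\setminus S$ gives $1-s/|R|\le1-\varepsilon$. Thus $|R|\le s/\varepsilon$, and (1) implies $F$. It follows that $P(G)P(F^c)\le\delta$, so $P(F)\ge(1+\delta/\varepsilon)^{-1}$. By independence, some $h\in S$ satisfies

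$$P(E_h\ge1/u)\ge(1+\delta/\varepsilon)^{-1/s}=:1-v.$$

Here $1-v\ge\varepsilon/(\varepsilon+\delta)\ge\varepsilon$ and $v\le s^{-1}\log(1+\delta/\varepsilon)\le\delta/(\varepsilon s)$. For this $h$, Markov's inequality gives $Q(E_h\ge1/u)\le u$. Apply Lemma D.1 to $B=\{E_h\ge1/u\}$, with $d\ge\varepsilon/2$ and $uv\le\alpha\delta/(\varepsilon^2m)$. $\square$

This completes the proof of Theorem 1.

**Remark (Win/loss scores).** Let scores be $\pm1$, with mean $\gamma\in(0,1/2]$ under $p$ and mean zero under $q$. Then $p/q=1+\gamma X$ is the source's betting factor with $\lambda=\gamma$, and

$$\int\frac{p^2}q=1+\gamma^2,\qquad\int\frac{q^2}p=\frac1{1-\gamma^2},\qquad\Big(\int\sqrt{pq}\Big)^2=\frac{1+\sqrt{1-\gamma^2}}2\le e^{-\gamma^2/4}.$$

The proofs use only upper bounds on these three integrals. So the lower bounds hold with $D=2\gamma^2$, and the second upper bound in (c) holds with $D=\gamma^2$.

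## E THE EXPLICIT RELATIVE-ENTROPY CONSTANT

Theorem 1 does not use this appendix. It recovers the source's Lemma G.2 and Corollary G.1 by the argument of Wald (1945). Let $\mathrm{kl}$ denote binary relative entropy.

**Proposition E.1.** *Let $p,q$ be any row densities with $I=\mathrm{KL}(p,q)\in(0,\infty)$, and suppose $\alpha s<1-\beta$. Every valid, powerful procedure satisfies $\mathbb E_SN_h(\tau)\ge I^{-1}\mathrm{kl}(1-\beta,\alpha s)$.*

*Proof.* Use the notation of Appendix D and assume $\mathbb E_PN<\infty$. The event $\{N\ge j\}$ lies in $\mathcal G_{j-1}$, so it is independent of $X_{h,j}$. Summing over $j$ gives $\mathbb E_P\log L_N=I\,\mathbb E_PN$.

Let $W=(1-\beta)/(\alpha s)>1$ if $h\in R$, and $W=\beta/(1-\alpha s)<1$ otherwise. By (5), $\mathbb E_QW\le1$. Since $W\mathbf 1_{\{N=n\}}$ is $\mathcal G_n$-measurable,

$$\mathbb E_P[W/L_N]\le\sum_{n\ge0}\mathbb E_Q[W\mathbf 1_{\{N=n\}}]\le1.$$

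Jensen's inequality and $P(h\in R)\ge1-\beta$ now give $I\,\mathbb E_PN\ge\mathbb E_P\log W\ge\mathrm{kl}(1-\beta,\alpha s)$. $\square$
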